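\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bfx{\mathbf x}
\def\bfy{\mathbf y}
\def\bfz{\mathbf z}
\def\bfb{\mathbf b}
\def\bfc{\mathbf c}
\def\bfi{\mathbf i}
\def\bfe{\mathbf e}
\def\bfW{\mathbf W}
\def\cH{\mathcal H}
\def\cG{\mathcal G}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dig}{dig}

\begin{document}
\title{\bf Limits and Rates of Convergence of Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A residual network (ResNet) of infinite depth may be regarded as a nonlinear series whose terms are the residual blocks. Huang and Zhang proved that it converges when the sizes of the blocks are summable. We ask which functions can be reached, and how fast, when the $k$-th block has size $O(a_k)$. We first show that summability excludes every differentiable limit that is not affine, whereas any non-summable sequence $(a_k)$ allows every continuous limit at a fixed width. Our main result is a necessary and sufficient condition for the rate. If $(a_k)$ is nonincreasing and $0<s<d/2$, then every function of H\"older smoothness $s$ on $[0,1]^d$ is the limit of such a network, with error $O(\eps_n)$ at every depth $n$, if and only if
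\[
\liminf_{n\to\infty}\sum_{k=1}^n a_k\min\Bigl\{k\eps_n^{d/s},\frac1{\log(1/\eps_n)}\Bigr\}>0.
\]
For $a_k=k^{-\beta}$ with $0\le\beta<1$, the best rate is exactly $n^{-(2-\beta)s/d}$, and this holds for all $s>0$. The results quantify the price of the principle that deep layers should be close to the identity.

\medskip
\noindent{\bf Keywords:} deep learning, deep residual networks, ReLU networks, infinite depth, rate of convergence, metric entropy
\end{abstract}

\section{Introduction}

Residual networks (ResNets) \cite{He1,He2} made it practical to train neural networks with hundreds of layers, and shortcut connections are now part of most successful architectures. The idea behind them is that a late layer should only have to make a small correction to the identity mapping. This suggests treating a very deep ResNet like a Fourier or wavelet series. Blocks are appended one at a time, earlier blocks are never revised, and the truncated networks are expected to converge to the target function.

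Convergence in this sense was studied by Xu and Zhang for fully connected and convolutional ReLU networks \cite{XZ1,XZ2}. Our starting point is the paper of Huang and Zhang \cite{HZ} on ResNets. They prove that the network converges if $\sum_k\rho_k<\infty$, where $\rho_k$ is a combination of the norms of the weights and biases of the $k$-th block. We call $\rho_k$ the size of the block. Their theorem is the counterpart of the test of absolute convergence. It leaves open the two questions that one asks next about any expansion. Which functions can be expanded with blocks of prescribed sizes? How fast can the expansion converge?

Three lines of work come close to these questions. First, ReLU networks of fixed width and depth $n$ approximate functions of H\"older smoothness $s$ in $d$ variables at the optimal rate $n^{-2s/d}$. This was discovered by Yarotsky \cite{Y2} and developed in \cite{YZ,SYZ}; Nagler \cite{Nagler} obtains the sharp joint dependence on width and depth for all $s>0$. In these results the layers are far from the identity, and a new network is designed for each depth.

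Second, there are single networks with error bounds at all depths. Zhang, Shen and Xu constructed multigrade ReLU networks that converge to any continuous function \cite{ZSX1}, and sine--ReLU networks with geometric rates \cite{ZSX2}. L.~Huang and Pang \cite{HP} obtained the rate $n^{-s/d}$ at all times from one recurrent ReLU layer. These results do not require the layers to approach the identity.

Third, compositions of near-identity maps and their continuous-time limits are studied in \cite{HM,BEL,CLLS}. For example, Cheng, Li, Lin and Shen \cite{CLLS} approximate sufficiently smooth functions arbitrarily well within a bounded time horizon. There the whole flow changes with the accuracy.

The present paper treats one infinite network under a prescribed decay of its blocks. The results are as follows.

\begin{enumerate}
\item Let $(a_k)$ be positive and nonincreasing, let $\eps_n\to0$, and let $0<s<d/2$. Every function of H\"older smoothness $s$ is the limit of a convergent ResNet with $\rho_k=O(a_k)$ and uniform error $O(\eps_n)$ at depth $n$ if and only if
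\begin{equation}\label{eq:criterion}
\liminf_{n\to\infty}\sum_{k=1}^n a_k\min\Bigl\{k\eps_n^{d/s},\frac1{\log(1/\eps_n)}\Bigr\}>0
\end{equation}
(Theorem \ref{thm:main}). The condition is sufficient for all $s>0$. It is also necessary for all $s>0$ when $\liminf ka_k/\log k>0$, and the best rate is then $(\sum_{k\le n}ka_k)^{-s/d}$. Thus any prescribed decay $a_k\to0$ loses the rate $n^{-2s/d}$. We do not decide necessity when $s\ge d/2$ and $\liminf ka_k/\log k=0$.

\item Summability is exactly the borderline for representing smooth functions. Under the condition of \cite{HZ}, every differentiable limit is affine (Theorem \ref{thm:rigid}), so not even $x^2$ can be reached. If $\sum a_k=\infty$, then every continuous function is the uniform limit of a ResNet of width at most $2d+6$ with $\rho_k\le a_k$ (Theorem \ref{thm:universal}).

\item For each non-affine $C^2$ function, the error at depth $n$ is at least $n^{-C(1+\rho_1+\dots+\rho_n)}$ (Theorem \ref{thm:speed}). For sizes $k^{-\beta}$ with $0<\beta<1$, a quadratic polynomial attains this bound up to the value of $C$.

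\item The results cover the ResNets of \cite{HZ}, including multi-channel convolutions with zero padding. They also cover plain ReLU networks whose weight matrices are perturbations of the identity, as in \cite{XZ1}, and ResNets with no activation after the addition and one neuron per block, as in \cite{LJ}.
\end{enumerate}

Several of our tools are classical. We use bit extraction \cite{BMM,Y2}, Cantor set encodings \cite{SS}, Bennett's method of undoing a computation \cite{Bennett}, and Maurey's sampling argument \cite{Pisier}. The encoding of Taylor coefficients by higher finite differences appears in \cite{Nagler}, and corrections that never increase the pointwise error appear in \cite{ZSX1}. The new steps are a way to run these constructions with blocks of prescribed sizes, a schedule that is optimal at all depths at once, a matching entropy bound, and an estimate showing that the curvature of a ResNet concentrates on few points.

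Section \ref{sec:def} fixes the notation. Section \ref{sec:curv} proves the two results on smooth limits. Section \ref{sec:prog} shows how to compute with small blocks, and Section \ref{sec:local} builds local corrections for H\"older functions. These are combined in Section \ref{sec:suff} to prove that \eqref{eq:criterion} is sufficient. Necessity and the main theorem follow in Section \ref{sec:nec}. Examples and convolutional networks are discussed in Section \ref{sec:ex}.

\section{Deep Residual Networks and Their Expansions}\label{sec:def}

Let $\Omega:=[0,1]^d$, and let $\sigma(t):=\max(t,0)$ act componentwise. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. A ResNet of width $D$ has states $\bfx^{(k)}:\Omega\to\bR^D$ and outputs $f_n:\Omega\to\bR$ given by
\begin{equation}\label{eq:net}
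\bfx^{(0)}=\sigma(\bfW_s\bfx+\bfb_s),\qquad
\bfx^{(k)}=\sigma\bigl(\bfx^{(k-1)}+F_k(\bfx^{(k-1)})\bigr),\qquad
f_n=\bfW_o\bfx^{(n)}+b_o.
\end{equation}
The first map is the sampling layer and the last is the output layer. The $k$-th residual function is
\[
F_k(\bfz)=\bfW^{(k)}_{q_k}\sigma\bigl(\cdots\sigma(\bfW^{(k)}_1\bfz+\bfb^{(k)}_1)\cdots\bigr)+\bfb^{(k)}_{q_k}.
\]
We always assume that the depths $q_k$ and the inner widths are bounded independently of $k$.

\begin{definition}{\bf (Size of a block)}
The size of the $k$-th block is
\[
\rho_k:=\prod_{m=1}^{q_k}\|\bfW^{(k)}_m\|+\sum_{m=1}^{q_k}\Bigl(\prod_{m'=m+1}^{q_k}\|\bfW^{(k)}_{m'}\|\Bigr)\|\bfb^{(k)}_m\|.
\]
We put $M_n:=\rho_1+\dots+\rho_n$.
\end{definition}

In this notation, Theorem 5.3 of \cite{HZ} says that the states converge pointwise if $\sum_k\rho_k<\infty$. Since widths and depths are bounded, another $\ell^p$ norm would change $\rho_k$ only by bounded factors.

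\begin{definition}{\bf (ResNet expansion)}
The network \eqref{eq:net} is a ResNet expansion of $f:\Omega\to\bR$ if the states $\bfx^{(n)}$ converge pointwise on $\Omega$ and $f_n\to f$ pointwise.
\end{definition}

The negative results below apply to all expansions. The positive results use either of two special forms.
\begin{itemize}
\item {\it Type I.} Every $q_k$ equals $1$. This is the plain ReLU network with weight matrices $\mathbf I+\bfW^{(k)}_1$.
\item {\it Type II.} Every $q_k$ equals $2$, each block has one hidden neuron, and the argument of the outer $\sigma$ in \eqref{eq:net} is always nonnegative. The outer $\sigma$ may therefore be deleted.
\end{itemize}

For $s>0$ put $r:=\lceil s\rceil$. The H\"older space $\cH^s$ consists of the restrictions to $\Omega$ of functions on $\bR^d$ whose derivatives of order at most $r-1$ are bounded, and whose derivatives of order $r-1$ are H\"older continuous with exponent $s-r+1$. It is a Banach space with the quotient norm. In particular, $\cH^1$ is the space of Lipschitz functions.

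We shall need two elementary facts.

\begin{lemma}\label{lem:normal}
If $a>0$ and $\rho_k\le a$, then $F_k=aG$, where $G$ has the same architecture and each of its layers satisfies $\|\bfW\|+\|\bfb\|\le1$. Such a map $G$ is $1$-Lipschitz and satisfies $\|G(\bfz)\|\le\max(1,\|\bfz\|)$.
\end{lemma}
\begin{proof}
Drop the index $k$. Put $\gamma_0=1$ and $\gamma_m=\|\bfW_m\|\gamma_{m-1}+\|\bfb_m\|$, so that $\gamma_q=\rho$. Replace $(\bfW_m,\bfb_m)$ by $(\gamma_{m-1}\bfW_m,\bfb_m)/\gamma_m$, or by zero if $\gamma_m=0$. By the homogeneity of $\sigma$, the old output of layer $m$ is $\gamma_m$ times the new one. Finally, multiply the last layer by $\rho/a$.
\end{proof}

The second fact is the solution of Lindley's recursion \cite{Lindley}.

\begin{lemma}\label{lem:lindley}
Suppose that real numbers satisfy $y_k=\sigma(y_{k-1}+u_k)$ for $k>m$. Then, for $k>m$,
\begin{equation}\label{eq:lindley}
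y_k=\max\Bigl\{y_m+\sum_{i=m+1}^k u_i,\ \max_{m<j\le k}\sum_{i=j+1}^k u_i\Bigr\}.
\end{equation}
If $(y_k')$ is generated in the same way by $(u_k')$, then
\[
|y_k-y_k'|\le|y_m-y_m'|+2\max_{m<j\le k}\Bigl|\sum_{i=m+1}^j(u_i-u_i')\Bigr|.
\]
\end{lemma}
\begin{proof}
The formula follows by induction on $k$. The inequality follows by comparing the two maxima term by term.
\end{proof}

If the outer $\sigma$ is deleted from \eqref{eq:net}, only the first term of \eqref{eq:lindley} remains. The proofs of the negative results apply to that architecture as well.

\section{Smooth Limits of Deep Residual Networks}\label{sec:curv}

In this section we restrict the network to a line segment in $\Omega$, parametrized affinely by $[0,1]$. Every neuron is then a continuous piecewise linear function $g$ of one variable, and $g''$ is a finite sum of point masses. For an integer $N\ge1$ define
\[
\kappa_N(g):=\min\bigl\{|g''|\bigl((0,1)\setminus S\bigr):\ S\subset(0,1),\ \#S<N\bigr\}.
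\]
For a vector-valued function we take the maximum over its coordinates. The quantity $\kappa_N$ is nonincreasing in $N$, and $\kappa_{N+N'}(g+h)\le\kappa_N(g)+\kappa_{N'}(h)$. The next lemma deals with maxima. It is essential that the constant $5$ does not depend on the number of functions.

\begin{lemma}\label{lem:max}
Let $Y_0,\dots,Y_k$ be continuous and piecewise linear on $[0,1]$. Let $\#S<N$, and let $\mu$ be a finite positive measure on $(0,1)$ with $|Y_j''|\le\mu$ outside $S$ for every $j$. Then
\[
\kappa_{(2k+3)N}\Bigl(\max_jY_j\Bigr)\le5\mu\bigl((0,1)\bigr).
\]
In particular, $\kappa_{5N}(\sigma(g))\le5\kappa_N(g)$.
\end{lemma}
\begin{proof}
Put $Y=\max_jY_j$, and fix a component $I$ of $(0,1)\setminus S$. Choose a continuous function $\psi$ on $\bar I$ with $\psi''=\mu$ in $I$. The functions $v_j=Y_j+\psi$ and $v=Y+\psi$ are convex on $\bar I$. For each $j$ such that $Y=Y_j$ somewhere in $\bar I$, let $\alpha_j$ and $\beta_j$ be the first and the last such point, and put $I_j=(\alpha_j,\beta_j)$.

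We have $v\ge v_j$, with equality at $\alpha_j$ and $\beta_j$. If $I_j$ is nonempty, it follows that $v'(\alpha_j+)\ge v_j'(\alpha_j+)$ and $v'(\beta_j-)\le v_j'(\beta_j-)$. Hence
\[
v''(I_j)\le v_j''(I_j)\le2\mu(I_j).
\]
A finite family of intervals has a subfamily with the same union that covers no point more than twice. Thus $v''(\bigcup_jI_j)\le4\mu(I)$, and $|Y''|(\bigcup_jI_j)\le5\mu(I)$. Every other point of $I$ is one of the at most $2k+2$ points $\alpha_j,\beta_j$. Add these points to $S$ for each of the at most $N$ components. The resulting set has fewer than $(2k+3)N$ elements.
\end{proof}

We also need a bound for the total curvature. Write $g\in DC(L)$ if $g=u-v$, where $u$ and $v$ are convex and $L$-Lipschitz. Then $|g''|((0,1))\le4L$. The class $DC(L)$ is preserved by $\sigma$, because $\sigma(u-v)=\max(u,v)-v$. If $g_j\in DC(L_j)$, then $\sum_jw_jg_j+b\in DC(\sum_j|w_j|L_j)$. By induction we obtain, coordinatewise,
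\begin{equation}\label{eq:dc}
\bfx^{(k)}\in DC\bigl(\|\bfW_s\|e^{M_k}\bigr),\qquad F_k(\bfx^{(k-1)})\in DC\bigl(\rho_k\|\bfW_s\|e^{M_{k-1}}\bigr).
\end{equation}

\begin{theorem}\label{thm:rigid}
Suppose that $f$ has a ResNet expansion with $\sum_k\rho_k<\infty$. Then the second derivative of $f$ along every segment in $\Omega$ is a purely atomic finite measure. In particular, if $f$ is differentiable in the interior of $\Omega$, then $f$ is affine.
\end{theorem}
\begin{proof}
Put $L=\|\bfW_s\|\exp(\sum_k\rho_k)$ and $\delta_m=\sum_{k>m}\rho_k$. The states are $L$-Lipschitz on $\Omega$, so $f_n\to f$ uniformly. Restrict all functions to a segment. By \eqref{eq:dc}, the measures $f_n''$ have bounded total variation, so $f''$ is a finite measure.

Fix $m$, and choose $N$ such that each coordinate of $\bfx^{(m)}$ has fewer than $N$ breakpoints. Let $y_k$ be one coordinate of $\bfx^{(k)}$, and let $u_k$ be the same coordinate of $F_k(\bfx^{(k-1)})$. For $n>m$, formula \eqref{eq:lindley} reads $y_n=\max(y_m+U,V)$. Here $U=\sum_{i=m+1}^nu_i$, and $V$ is obtained by running the recursion from the value $0$ at index $m+1$. By \eqref{eq:dc}, both $U$ and $V$ belong to $DC(L\delta_m)$. Lemma \ref{lem:max} with $\mu=|U''|+|V''|$ gives $\kappa_{5N}(y_n)\le40L\delta_m$. Therefore
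\[
\kappa_{5DN}(f_n)\le40\|\bfW_o\|L\delta_m\qquad\text{for all }n>m.
\]

The exceptional sets for the functions $f_n$ have bounded cardinality. Along a subsequence they converge to a finite set $S\subset[0,1]$. Testing against smooth functions with compact support in $(0,1)\setminus S$, we get $|f''|((0,1)\setminus S)\le40\|\bfW_o\|L\delta_m$. This bounds the non-atomic part of $f''$, which must vanish because $\delta_m\to0$.

An atom of $f''$ is a point where the one-sided derivatives differ. Hence a differentiable $f$ is affine on every interior segment, and so on $\Omega$.
\end{proof}

The same lemma gives a quantitative result without summability. It shows that most of the curvature of $f_n$ is carried by $n^{O(1+M_n)}$ points, although $f_n$ may have exponentially many breakpoints. This is in the spirit of the observation in \cite{Veit} that ResNets behave like ensembles of short paths. The last step of the proof adapts the counting argument of \cite{Y1}.

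\begin{theorem}\label{thm:speed}
Let $f\in C^2(\Omega)$ be non-affine. For every ResNet expansion of $f$ there is a constant $C$ such that
\[
\|f-f_n\|_\infty\ge n^{-C(1+M_n)},\qquad n\ge2.
\]
\end{theorem}
\begin{proof}
Restrict all functions to a segment on which $|f''|\ge c>0$. By Lemmas \ref{lem:normal} and \ref{lem:max}, there is an integer $A$, depending only on the bounds for the widths and the $q_k$, such that
\[
\kappa_{AN}\bigl(F_i(\bfx^{(i-1)})\bigr)\le A\rho_i\,\kappa_N(\bfx^{(i-1)})\qquad\text{for all }i,N.
\]
Let $1\le k\le n$. By \eqref{eq:lindley} with $m=0$, each coordinate $y_k$ of $\bfx^{(k)}$ is a maximum of $k+1$ functions. Let $S$ consist of the exceptional points of $u_1,\dots,u_k$ and the breakpoint of $y_0$, if there is one. Then $\#S<2kAN$. Apply Lemma \ref{lem:max} with $\mu$ equal to the restriction of $\sum_{i\le k}|u_i''|$ to the complement of $S$. This gives
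\[
\kappa_{10An^2N}(\bfx^{(k)})\le5A\sum_{i=1}^k\rho_i\,\kappa_N(\bfx^{(i-1)}),
\]
which also holds for $k=0$. By \eqref{eq:dc}, $\kappa_1(\bfx^{(k)})\le4\|\bfW_s\|e^{M_n}$. We iterate $j$ times, using $\sum_{i\le k}\rho_iM_{i-1}^{\,l}\le M_k^{\,l+1}/(l+1)$, and obtain
\[
\kappa_{(10An^2)^j}(\bfx^{(n)})\le4\|\bfW_s\|e^{M_n}\frac{(5AM_n)^j}{j!}\le4\|\bfW_s\|\,2^{-j}e^{(1+10A)M_n}.
\]
Thus for some $j=O(1+M_n)$ and $N=D(10An^2)^j$ we have $\kappa_N(f_n)\le c/8$.

Divide $[0,1]$ into $2N$ intervals of length $2h$, where $h=1/(4N)$. At least $N$ of their interiors contain no exceptional point, and one of these has $|f_n''|$-measure at most $c/(8N)=ch/2$. On this interval the second difference of $f_n$ with step $h$ has modulus at most $ch^2/2$, while that of $f$ has modulus at least $ch^2$. Hence $4\|f-f_n\|_\infty\ge ch^2/2$, which proves the theorem.
\end{proof}

\section{Computation with Small Residual Blocks}\label{sec:prog}

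We now turn to constructions. The coordinates of a vector $\bfz$ will be called registers, and a register is empty if it is zero. For an affine function $\ell(\bfz)=\sum_jw_jz_j+b$, put $|\ell|:=\sum_j|w_j|+|b|$.

\begin{definition}{\bf (Shear)}
A shear changes one register by $z_i\leftarrow z_i\pm\sigma(\ell(\bfz))$, where $\ell$ is affine, does not involve $z_i$, and satisfies $|\ell|\le1$. Its cost is $|\ell|^{1/2}$.
\end{definition}

The inverse of a shear is the shear with the opposite sign. A shear can be divided exactly among any number of blocks, as we show next.

\begin{lemma}\label{lem:realize}
Apply an infinite sequence of shears to $(\bfx,0,\dots,0)\in\bR^{D'}$. Suppose that the resulting vectors converge uniformly on $\Omega$ and are bounded in norm by $B\ge1$. Let $\bar a_k>0$ and $\sum_k\bar a_k=\infty$. Then there is a network of either type, with $D\le D'+1$, $\rho_k\le\bar a_k$ and uniformly convergent states, that carries out the shears in order. It stores $z_i+B$ in coordinate $i$, and during each shear this coordinate moves monotonically from its old value to its new one. Finitely many idle blocks may be inserted before each shear.

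If $(\bar a_k)$ is nonincreasing, then $p$ consecutive shears of total cost $c$, begun after block $n'$, are completed by block $n$ provided that
\begin{equation}\label{eq:fit}
n>n'+3p\qquad\text{and}\qquad\sum_{k=n'+3p+1}^n\bar a_k\ge2Bc.
\end{equation}
\end{lemma}
\begin{proof}
The sampling layer produces the shifted initial vector, and a block with $F_k=0$ is idle. Consider a shear of cost $c>0$. Written in the shifted coordinates, its affine function $\ell$ has coefficients of total modulus at most $2Bc^2$. Its values satisfy $|\ell(\bfz)|\le Bc^2$.

For type II, use blocks $F=\pm t\,\sigma(\ell)\bfe_i$ with parameters $t>0$ that add up to $1$. They compose to the shear, because $\ell$ does not involve $z_i$. All coordinates stay nonnegative.

For type I, use one more coordinate $v$, which is not shifted and is zero between shears. Run three phases, with
\[
F=t\,c^{-1}\ell\,\bfe_v,\qquad F=\pm t\,c\,v\,\bfe_i,\qquad F=-t\,Bc\,\bfe_v,
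\]
where the parameters $t$ add up to $1$ in each phase. Because of the outer $\sigma$, the first phase produces $v=\sigma(\ell)/c\le Bc$. The second performs the shear, and the third resets $v$ to zero. Throughout, $v^2\le B\sigma(\ell)$. The number $\sigma(\ell)$ is the change made by the shear, which tends to zero uniformly. Hence $v\to0$ uniformly.

In both cases a shear consists of at most three phases, each of total size at most $2Bc$. Choose the parameters $t$ so that every block of a phase except the last has size exactly $\bar a_k$. Each phase ends, since $\sum\bar a_k=\infty$.

Suppose finally that \eqref{eq:fit} holds but the $p$ shears are not completed by block $n$. Then fewer than $3p$ of the blocks $n'+1,\dots,n$ end a phase. By monotonicity, the sizes of the others add up to more than $\sum_{k=n'+3p+1}^n\bar a_k$. It remains to compare this with the total size needed. For type II it is at most $2Bc$. For type I, the three phases of a shear of cost $c$ need at most $(1+B)c$, $c$ and $Bc$ as written. Multiplying the first and third by $\lambda=(1+2B)^{-1/2}$ and the second by $1/\lambda$ only rescales $v$, and brings their sum down to $2(1+2B)^{1/2}c$. This is at most $2Bc$ when $B\ge3$. When $B<3$, the same choice gives a sum below $6c$, and we understand $B$ in \eqref{eq:fit} as $\max(B,3)$. In every case the blocks have used more than the total size needed, a contradiction.
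\end{proof}

We shall apply \eqref{eq:fit} only with $B=4$. It is convenient to describe computations in a richer language than shears.

\begin{definition}{\bf (Program)}
An instruction changes one register by
\[
z_i\leftarrow\lambda z_i+\sum_{j=1}^p\pm\sigma(\ell_j(\bfz)),
\]
where $\lambda>0$ and the $\ell_j$ are arbitrary affine functions not involving $z_i$. Its length is $p$, and its height is $\log(2+p+\lambda+\lambda^{-1}+\sum_j|\ell_j|)$. A program is a finite list of instructions, and its length and height are the sums of theirs. It computes a function if, when started with the arguments in some registers and all others empty, it ends with the value in a designated register.
\end{definition}

Affine terms are allowed in an instruction, since $\ell=\sigma(\ell)-\sigma(-\ell)$. The next lemma shows that the cost of running a program is controlled by its height, and that the computation leaves almost no trace in the state. In the rest of this section and in Section \ref{sec:local}, implied constants depend only on $d$ and $s$ unless stated otherwise.

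\begin{lemma}\label{lem:job}
Suppose that a program of length $p$ and height $h$ on $w$ registers computes $\Theta(\bfx,g)$. Let $0<\zeta\le1/2$. Then, on $d+w+3$ registers and for $\bfx\in\Omega$, the map
\begin{equation}\label{eq:job}
(\bfx,g,y,0,\dots,0)\longmapsto(\bfx,g+y',y',0,\dots,0),\qquad y':=\Theta(\bfx,g)+\zeta y,
\end{equation}
is a composition of $O(p+h+\log(1/\zeta))$ shears of total cost $O(h+\log(1/\zeta))$. Along the way $\bfx$ is unchanged, the register of $g$ takes only its old and its new value, and all other registers are bounded by $\max\{\zeta,\zeta|g|,|y|,|y'|\}$.
\end{lemma}
\begin{proof}
Reserve an empty register $u$. For $1/2\le\lambda\le2$, the steps
\[
u\leftarrow u+\lambda z_i,\qquad z_i\leftarrow z_i-u/\lambda,\qquad z_i\leftarrow z_i+u,\qquad u\leftarrow u-z_i
\]
multiply $z_i$ by $\lambda$ and leave $u$ empty. Each step takes at most four shears. Hence multiplication by any $\lambda>0$ takes $O(1+|\log\lambda|)$ shears, and no intermediate value exceeds the larger of the initial and final moduli.

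To carry out an instruction of length $p_0$ and height $h_0$, multiply $z_i$ by $\lambda e^{-3h_0}$, apply the $p_0$ shears with affine functions $e^{-3h_0}\ell_j$, and multiply $z_i$ by $e^{3h_0}$. Each of the middle shears costs at most $e^{-h_0}$, and $p_0\le e^{h_0}$. So the instruction takes $p_0+O(h_0)$ shears of total cost $O(h_0)$. During it, $\max(1,\|\bfz\|)$ grows by a factor of at most $e^{h_0}$. The whole program therefore takes $p+O(h)$ shears of total cost $O(h)$, and its values are bounded by $e^h\max(1,|g|)$.

Put $\eta=\zeta e^{-h}$, and multiply the constant terms of all these shears by $\eta$. This does not increase their costs. By homogeneity, if the input is also multiplied by $\eta$, then so is every intermediate value. We now proceed in five steps.
\begin{enumerate}
\item Copy $\eta(\bfx,g)$ into the $w$ empty work registers.
\item Run the scaled program there, which produces $\eta\Theta(\bfx,g)$.
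\item Multiply $y$ by $\zeta\eta$, add $\eta\Theta(\bfx,g)$ to it, and multiply it by $1/\eta$. It now equals $y'$.
\item Undo the shears of steps 2 and 1 in reverse order. They do not involve $y$, so this empties the work registers.
\item Add $y'$ to $g$, using two shears.
\end{enumerate}
The stated bounds follow.
\end{proof}

We call \eqref{eq:job} a job. It replaces $g$ by $g+\Theta(\bfx,g)+\zeta y$, where $y$ is the change made by the preceding job. We always start from $g=y=0$, and the output layer reads $g$.

\begin{theorem}\label{thm:universal}
Let $a_k>0$ and $\sum_ka_k=\infty$. Every $f\in C(\Omega)$ has a ResNet expansion of either type with $D\le2d+6$, $\rho_k\le a_k$ for all $k$, and uniformly convergent states.
\end{theorem}
\begin{proof}
ReLU networks with one hidden layer are dense in $C(\Omega)$ \cite{LLPS}. Choose such networks $\varphi_j$ with $\|f-\varphi_j\|_\infty\le2^{-j}$. The function $\Theta_j(\bfx,g)=\varphi_j(\bfx)-g$ is computed by one instruction on $d+2$ registers. Run the corresponding jobs with $\zeta_j=2^{-j-1}$. Let $E_j$ be the value of $\|f-g\|_\infty$ after job $j$, with $E_{-1}=E_0=\|f\|_\infty$. Then
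\[
E_j\le2^{-j}+\zeta_j(E_{j-1}+E_{j-2}).
\]
By induction $E_j\le\max(1,\|f\|_\infty)$, and hence $E_j\to0$. By Lemma \ref{lem:job}, all registers converge uniformly. Lemma \ref{lem:realize} completes the proof.
\end{proof}

\section{Local Corrections for H\"older Functions}\label{sec:local}

To obtain rates, we need short programs of small height that improve the current approximation on part of the cube and do no harm elsewhere. We shall use the following observation repeatedly. Suppose that a continuous piecewise linear function of one variable has at most $m\ge1$ breakpoints, and that its breakpoints, its slopes and its value at $0$ are bounded by $B\ge2$. Then one instruction of length $O(m)$ and height $O(\log(mB))$ writes it into an empty register.

Put $\tau(t):=\dist(t,2\bZ)$ and $\phi(t):=t(1-t)$. Let $\phi_m$ be the piecewise linear interpolant of $\phi$ at the points $j/m$. On $[j/m,(j+1)/m]$ we have $\phi(t)-\phi_m(t)=m^{-2}\phi(mt-j)$. Since $\phi(1-t)=\phi(t)$, this gives
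\begin{equation}\label{eq:square}
\phi(t)=\phi_m(t)+m^{-2}\phi(\tau(mt)),\qquad0\le t\le1.
\end{equation}
The case $m=2$ is the basis of the multiplication network in \cite{Y1}.

\begin{lemma}\label{lem:saw}
Let $K\ge2$ be a power of $2$. There are programs with $O(1)$ registers, length $O(\sqrt K)$ and height $O(\log K)$ that compute $\tau(Kt)$ for $|t|\le1$, and that approximate a given polynomial on a given bounded set within $O(K^{-s})$. In the second case the constants also depend on the polynomial and the set.
\end{lemma}
\begin{proof}
Write $K=m_1m_2$ with integers $m_1,m_2\le2\sqrt K$. Then $\tau(Kt)=\tau(m_2\tau(m_1|t|))$, which takes three instructions. Next, iterate \eqref{eq:square} $r$ times with $m=\lceil\sqrt K\rceil$ and drop the remainder. This approximates $\phi$ on $[0,1]$ within $K^{-r}\le K^{-s}$, using $O(1)$ instructions of length $O(m)$. An affine change of variable gives the square on any fixed interval. Products follow from $4uv=(u+v)^2-(u-v)^2$, and a fixed polynomial needs $O(1)$ products. Each instruction writes into a new register.
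\end{proof}

The next lemma is a form of bit extraction \cite{BMM,Y2}, applied to higher differences as in \cite{Nagler}. Instructions cannot erase a register, so each digit is moved to a second stack after it has been used. We write $\Delta v_t:=v_{t+1}-v_t$.

\begin{lemma}\label{lem:table}
Let $H,P,L$ be positive integers and let $V\ge1$. Let $(v_t)_{t\ge0}$ be integers with $|v_t|\le V$ and $|\Delta^rv_t|\le H$. There is a program with $O(1)$ registers, length $O(P+L)$ and height $O(L+\log P)$ that computes $v_t/V$ for every integer $0\le t<PL$. The constants depend only on $r$ and $H$.
\end{lemma}
\begin{proof}
Put $b=4H+2$ and $c_t=\Delta^rv_t+H\in\{0,\dots,2H\}$. Fix a continuous piecewise linear function $\dig$ such that $\dig(\omega)=c$ whenever $b\omega\in[2c,2c+1]$ and $c\in\{0,\dots,2H\}$. Define
\[
\chi(y,u):=\sigma(y+u)-\sigma(u)-\sigma(y+u-1)+\sigma(u-1).
\]
For $y\in[0,1]$ and $u\in\bZ$, this equals $y$ if $u=0$ and vanishes otherwise.

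Write $t=pL+u$ with $0\le p<P$ and $0\le u<L$. First compute the registers
\[
u,\qquad\omega=\sum_{j=0}^{L-1}2c_{pL+j}\,b^{-j-1}\in[0,1],\qquad\delta_i=\frac{\Delta^iv_{pL}}{2V}\quad(0\le i<r).
\]
On the integers in question, each of them agrees with a piecewise linear function of $t$ that has at most $2P$ breakpoints and slopes $O(L)$. This part has length $O(P)$ and height $O(\log(2PL))$.

Take three empty registers $o,e,\gamma$, and repeat the following round $L$ times:
\begin{gather*}
o\leftarrow o+\chi(\delta_0+\tfrac12,u),\qquad u\leftarrow u-1,\qquad e\leftarrow e+\dig(\omega),\qquad\omega\leftarrow b\omega-2e,\\
\delta_i\leftarrow\delta_i+\delta_{i+1}\quad(i=0,\dots,r-2,\text{ in this order}),\qquad\delta_{r-1}\leftarrow\delta_{r-1}+\frac{e-H}{2V},\\
\gamma\leftarrow(\gamma+2e)/b,\qquad e\leftarrow e-\dig(\gamma).
\end{gather*}
Each round has length and height $O(1)$.

We claim that at the start of round $j$, for $0\le j<L$, we have $e=0$, $\gamma\in[0,1]$ and $\delta_i=\Delta^iv_{pL+j}/(2V)$, and that $\omega$ has lost its first $j$ digits. Indeed, the round sets $e=c_{pL+j}$, removes this digit from $\omega$, and advances the differences by one place. The new $\gamma$ satisfies $b\gamma\in[2e,2e+1]$. So it lies in $[0,1]$, and the last instruction empties $e$. This proves the claim by induction.

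The register $o$ changes only in the round with $pL+j=t$. At the end, therefore, $2o-1=v_t/V$.
\end{proof}

Now fix $f\in\cH^s$. Extend it to $\bR^d$ with support in $[-1/2,3/2]^d$. After multiplying $f$ by a constant, we may assume that its derivatives of order less than $r$, including $f$ itself, and the H\"older constants of those of order $r-1$ are bounded by $1$.

For $l\ge1$ and $K=2^l$, the nodes of level $l$ are the vectors $\bfi\in\{-K,\dots,3K-1\}^d$. They are numbered by
\[
t(\bfi):=\sum_{j=1}^d(i_j+K)(4K)^{j-1}\in\{0,\dots,(4K)^d-1\}.
\]
The cell of $\bfi$ is $\{\bfx\in\Omega:\|K\bfx-\bfi\|\le1/2\}$. The cells of each level cover $\Omega$.

\begin{lemma}\label{lem:correct}
Let $J=\{t_0,\dots,t_1\}$ consist of at most $PL$ consecutive node numbers of level $l$, and let $\bfc\in\{0,1,2,3\}^d$. There is a program with $O(1)$ registers, length $O(P+L+\sqrt K)$ and height $O(L+\log(PK))$ that computes a function $\Theta$ with the following properties, for all $\bfx\in\Omega$ and $g\in\bR$:
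\begin{enumerate}
\item[(i)] $|g+\Theta(\bfx,g)-f(\bfx)|\le|g-f(\bfx)|$;
\item[(ii)] $|g+\Theta(\bfx,g)-f(\bfx)|=O(K^{-s})$ if $\bfx$ lies in the cell of a node $\bfi\equiv\bfc\pmod4$ with $t(\bfi)\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a multi-index $\nu$ with $|\nu|<r$, put $V_\nu=K^{s-|\nu|}$. Let $v^\nu_{t(\bfi)}$ be $V_\nu\,\partial^\nu f(\bfi/K)$ rounded toward zero, and put $v^\nu_t=0$ for $t\ge(4K)^d$. Then $|v^\nu_t|\le V_\nu$.

We check that $\Delta^rv^\nu_t=O(1)$. This is clear for $K<4r$. For $K\ge4r$, any $r+1$ consecutive numbers either belong to equally spaced nodes on one line, or run past the end of a line. In the second case all the values vanish, by the assumption on the support. In the first case, the difference of order $r-|\nu|$ of $\partial^\nu f$ with step $1/K$ is at most $K^{-(s-|\nu|)}$. Allowing for the remaining $|\nu|$ differences and for rounding, we get $|\Delta^rv^\nu_t|\le2^{r+1}$.

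By Lemma \ref{lem:saw} we can compute, for $1\le j\le d$,
\[
\pi_j=\dist(Kx_j-c_j,4\bZ),\qquad\xi_j=\dist(Kx_j-c_j+1,4\bZ)-1.
\]
Next compute $t=t(K\bfx-\xi)$, where $t(\cdot)$ is extended as an affine function. If all $\pi_j\le1$, then there is a unique node $\bfi\equiv\bfc\pmod 4$ with $\|K\bfx-\bfi\|\le1$. In this case $\xi=K\bfx-\bfi$ and $t=t(\bfi)$.

For each $\nu$, apply Lemma \ref{lem:table} to the sequence $(v^\nu_{t_0+j})_{j\ge0}$ with the input $t-t_0$, and call the result $z_\nu$. Use Lemma \ref{lem:saw} to approximate
\[
\sum_{|\nu|<r}\frac{z_\nu}{\nu!}\Bigl(\frac\xi K\Bigr)^\nu,
\]
regarded as a fixed polynomial in the variables $z_\nu,\xi_j/K\in[-1,1]$. Truncate the result to $[-1,1]$ and call it $z$. If all $\pi_j\le1$ and $t\in J$, Taylor's theorem gives $|z-f(\bfx)|\le C_0K^{-s}$ with $C_0=C_0(d,s)$. In every case $|z-f(\bfx)|\le2$. Put
\[
R=C_0K^{-s}+4\sum_{j=1}^d\sigma(\pi_j-\tfrac12)+2\sigma(t_0-t)+2\sigma(t-t_1).
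\]
If some $\pi_j>1$, then $R\ge2$. Otherwise $t$ is an integer, and $R\ge2$ unless $t\in J$. Hence $f(\bfx)\in[z-R,z+R]$ for every $\bfx\in\Omega$. Finally, let
\[
\Theta=\sigma(z-R-g)-\sigma(g-z-R).
\]
Then $g+\Theta$ is the point of $[z-R,z+R]$ nearest to $g$, which gives (i). On the cells in (ii) we have $R=C_0K^{-s}$, which gives (ii).
\end{proof}

\section{A Sufficient Condition for the Rate of Convergence}\label{sec:suff}

For a positive sequence $a=(a_k)$ and $N>1$, define
\[
\Psi^a_n(N):=\sum_{k=1}^na_k\min\Bigl\{\frac kN,\frac1{\log N}\Bigr\}.
\]
This is nonincreasing in $N$. With $N_n:=\eps_n^{-d/s}$, condition \eqref{eq:criterion} is equivalent to $\liminf_n\Psi^a_n(N_n)>0$.

We shall divide the network into stages, and let stage $i$ treat $P_iL_i$ new nodes. The following lemma chooses the stages. Inequalities \eqref{eq:sched1} ensure that each stage has enough blocks and enough total size for its work. Inequality \eqref{eq:sched2} ensures that enough nodes have been treated at every depth.

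\begin{lemma}\label{lem:schedule}
Let $\alpha=(\alpha_k)$ be positive and nonincreasing with $\sum\alpha_k=\infty$, and put $\Lambda=\max(1,\alpha_1)$. There are integers $n_0=1$, $n_i\ge2n_{i-1}$ and $P_i,L_i\ge1$ such that the numbers
\[
w_i:=\sum_{k=n_{i-1}+1}^{n_i}\alpha_k,\qquad S_i:=3+\sum_{j=1}^iP_jL_j
\]
satisfy, for all $i\ge1$,
\begin{equation}\label{eq:sched1}
P_i+L_i+\sqrt{S_i}\le21n_{i-1},\qquad L_i+\log S_i\le6w_i,
\end{equation}
and
\begin{equation}\label{eq:sched2}
\Psi^\alpha_n(\Lambda S_i)\le44\qquad\text{for all }n<n_{i+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n_i$ be the least integer $n\ge2n_{i-1}$ with $\sum_{n_{i-1}<k\le n}\alpha_k\ge\log S_{i-1}$. Put
\[
P_i=\min\{n_{i-1},\lceil e^{2w_i}\rceil\},\qquad L_i=\lceil w_i/\Lambda\rceil.
\]
Note that $w_i\ge\log S_{i-1}>1$. Call stage $i$ short if $n_i=2n_{i-1}$, and long otherwise. In a short stage, $w_i\le\Lambda n_{i-1}$. In a long stage, minimality and monotonicity give $\alpha_{n_i}\le w_i-\alpha_{n_i}<\log S_{i-1}$, so that
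\begin{equation}\label{eq:long}
w_i\le2\log S_{i-1}.
\end{equation}

In both cases $L_i\le2n_{i-1}+2\sqrt{S_i}$, since $\log S\le\sqrt S$. As $\sum_{j\le i}P_j\le2n_{i-1}$, we get $S_i\le7n_{i-1}^2+4n_{i-1}\sqrt{S_i}$. Hence $\sqrt{S_i}\le6n_{i-1}$ and $L_i\le14n_{i-1}$. Moreover $L_i\le2w_i$ and $S_i\le e^{w_i}+4w_ie^{2w_i}\le e^{4w_i}$. This proves \eqref{eq:sched1}.

Now fix $i$. Put $N=\Lambda S_i$ and $\theta_j=w_j\min\{n_{j-1}/N,1/\log N\}$. If $P_j=n_{j-1}$, then $\theta_j\le\Lambda P_jL_j/N$. Otherwise $S_j\ge P_j\ge e^{2w_j}\ge e^{w_j}S_{j-1}$, and so $\theta_j\le(\log S_j-\log S_{j-1})/\log N$. Summing over the two cases, we obtain
\[
\sum_{j=1}^i\theta_j\le2.
\]
The contribution of stage $j$ to $\Psi^\alpha_{n_i}(N)$ is at most $w_j\min\{n_j/N,1/\log N\}$. For a short stage this is at most $2\theta_j$. For a long stage $j<i$ it is at most $2\theta_{j+1}$, because \eqref{eq:long} gives $w_j\le2w_{j+1}$. If stage $i$ is long, its contribution is at most $2$, again by \eqref{eq:long}. The term $k=1$ is at most $1$. Altogether,
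\[
\Psi^\alpha_{n_i}(N)\le4+4+2+1=11.
\]

Let $n<n_{i+1}$. If $n<2n_i$, compare the terms with indices $2k-1$ and $2k$ to the term with index $k$. This gives $\Psi^\alpha_n(N)\le4\Psi^\alpha_{n_i}(N)\le44$. If $n\ge2n_i$, then $\sum_{n_i<k\le n}\alpha_k<\log S_i\le\log N$, and so $\Psi^\alpha_n(N)\le12$.
\end{proof}

We can now prove the first half of the main theorem.

\begin{theorem}\label{thm:suff}
Let $s>0$, let $(a_k)$ be positive and nonincreasing, and let $\eps_n\in(0,1)$ tend to zero. If \eqref{eq:criterion} holds, then every $f\in\cH^s$ has a ResNet expansion of either type with
\[
\rho_k=O(a_k),\qquad\|f-f_n\|_\infty=O(\eps_n).
\]
The states converge uniformly, the width depends only on $d$ and $s$, and the constants are uniform over bounded subsets of $\cH^s$.
\end{theorem}
\begin{proof}
Normalize $f$ as in Section \ref{sec:local}; the factor is restored in the output layer. Since $\eps_n\to0$, condition \eqref{eq:criterion} implies $\sum a_k=\infty$. For the moment let $\alpha$ be any sequence as in Lemma \ref{lem:schedule}. The constants in the first two steps depend only on $d$ and $s$.

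\smallskip
{\it Step 1: the jobs.} List all nodes level by level, and within each level by their numbers. Let $l_i$ be the level of the $S_i$-th node in the list. Level $l$ has $2^{d(l+2)}$ nodes, so $S_i\asymp2^{dl_i}$ and $2^{l_i}\le S_i$.

Stage $i$ treats those nodes in positions $S_{i-1}+1,\dots,S_i$ that have level $l_i$ or $l_i-1$. They form at most two sets $J$ as in Lemma \ref{lem:correct}, with $P=P_i$ and $L=L_i$. For each of these sets and each $\bfc$, run the job \eqref{eq:job} with
\[
\zeta=\zeta_i:=4^{-d-2}S_i^{-2-s/d}.
\]
There are at most $2\cdot4^d$ jobs in a stage. By Lemmas \ref{lem:job} and \ref{lem:correct}, each takes $O(P_i+L_i+\sqrt{S_i})$ shears of total cost $O(L_i+\log S_i)$. By \eqref{eq:sched1}, there is an integer $C_1=C_1(d,s)$ such that
\begin{equation}\label{eq:stage}
\text{stage $i$ has at most $C_1n_{i-1}$ shears, of total cost at most $C_1w_i$.}
\end{equation}

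\smallskip
{\it Step 2: the error.} By Lemma \ref{lem:correct}(i), a job increases $|g-f|$ at any point by at most $\zeta|y|$. The $S_i$ are distinct integers greater than $3$, so the sum of $4\zeta$ over all jobs from stage $j$ on is at most $S_j^{-s/d}\le1$. Initially $|g-f|\le1$ and $y=0$, and later $y$ is the difference of two successive values of $g$. By induction, $|g-f|\le2$ and $|y|\le4$ after every job. Thus all registers are bounded by $B=4$.

Let $i$ be so large that $l_i\ge3$. Every node of level $l_i-1$ has its position in $(S_{j-1},S_j]$ for some $j\le i$ with $l_j\in\{l_i-1,l_i\}$. It is therefore treated in stage $j$, and $S_j\asymp S_i$. By Lemma \ref{lem:correct}(ii), the error on its cell is at most $O(2^{-sl_i})+S_j^{-s/d}$ from then on. Consequently,
\begin{equation}\label{eq:after}
\|f-g\|_\infty=O(S_i^{-s/d})\qquad\text{at all times after stage }i.
\end{equation}
In particular $g\to f$ and $y\to0$ uniformly. By Lemma \ref{lem:job}, all registers converge uniformly.

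\smallskip
{\it Step 3: the blocks.} Put $R=6C_1$. Choose $\Gamma>0$ such that
\[
352R^2/\Gamma<\liminf_n\Psi^a_n(N_n),
\]
and take $\alpha_k=\Gamma a_{2Rk}$. This sequence is nonincreasing and not summable. Apply Lemma \ref{lem:realize} with $\bar a_k=8C_1\Gamma a_k$, beginning stage $i$ after block $Rn_{i-1}$.

We claim that the stage is completed by block $Rn_i$. The range $\frac32Rn_{i-1}<k\le Rn_i$ contains at least $n_i-n_{i-1}$ integers. The $j$-th of them is at most $2R(n_{i-1}+j)$. Hence the sum of $a_k$ over this range is at least $w_i/\Gamma$, and the sum of $\bar a_k$ is at least $8C_1w_i$. In view of \eqref{eq:stage} and $3C_1=R/2$, condition \eqref{eq:fit} holds. This proves the claim. The remaining blocks up to $Rn_i$ are left idle.

\smallskip
{\it Step 4: the rate.} Let $Rn_i\le n<Rn_{i+1}$. For $j\ge1$ and $2Rj\le k<2R(j+1)$, we have $a_k\le\alpha_j/\Gamma$ and $k\le4Rj$. Therefore, for every $N>1$,
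\[
\Psi^a_n(N)\le\frac{4R^2a_1}N+\frac{8R^2}\Gamma\,\Psi^\alpha_{\lfloor n/R\rfloor}(N).
\]
By \eqref{eq:sched2}, $\Psi^a_n(\Lambda S_i)\le o(1)+352R^2/\Gamma$. For large $n$ this is less than $\Psi^a_n(N_n)$, and hence $N_n<\Lambda S_i$. Now \eqref{eq:after} gives $\|f-f_n\|_\infty=O(N_n^{-s/d})=O(\eps_n)$.
\end{proof}

\section{Characterization of the Rate of Convergence}\label{sec:nec}

For the converse we estimate how many different functions a truncated expansion can produce. Fix a positive nonincreasing sequence $(a_k)$, an integer $C\ge2$, and a closed cube $U\subset\Omega$ of positive volume. Let $\cR_n(C,U)$ be the set of restrictions to $U$ of the outputs $f_n$ of all networks such that
\begin{itemize}
\item $D$, the inner widths, the $q_k$, and $\|\bfW_s\|,\|\bfb_s\|,\|\bfW_o\|,|b_o|$ are at most $C$;
\item $\rho_k\le Ca_k$ for $1\le k\le n$, and $\|\bfx^{(k)}\|\le C$ on $U$ for $0\le k\le n$.
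\end{itemize}

We split the network at an index $m$. The first $m$ blocks are rounded, each to a precision determined by the blocks after it. The other blocks are thinned by random sampling. The second idea is Maurey's \cite{Pisier}; see \cite{BFT} for its use in covering deep networks.

\begin{lemma}\label{lem:entropy}
There is a constant $C_2=C_2(C,d,a_1)$ with the following property. Let $1\le m\le n$, $0<\eps<1/2$ and $T=\sum_{k=m+1}^na_k$. Then $\cR_n(C,U)$ can be covered by $e^E$ balls of radius $\eps$ in $L^1(U)$, where
\begin{equation}\label{eq:entropy}
E\le C_2\Bigl(\sum_{k=1}^n\min(k,m)a_k+m\log\frac m\eps+e^{C_2T}\eps^{-2}\log\frac1\eps\Bigr).
\end{equation}
The last term may be omitted if $m=n$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $C$, $d$ and $a_1$. We may fix $D$. By Lemma \ref{lem:normal}, $F_k=Ca_kG_k$, where $G_k$ lies in the class $\cG$ of normalized maps with widths and depth at most $C$. On the ball $\{\|\bfz\|\le C\}$, this class is a finite union of Lipschitz images of bounded parameter sets. Hence, for $0<\eta\le1/2$, it contains an $\eta$-net of cardinality $\eta^{-O(1)}$ in the supremum norm on that ball. The same holds for the sampling and output layers.

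Put $\delta=\eps e^{-4CT}/C_3$, where $C_3$ is a large constant. Given a network in the class, we construct another one with states $\bfy^{(k)}$, and write $e_k=\|\bfy^{(k)}-\bfx^{(k)}\|$ on $U$.

\smallskip
{\it The first $m$ blocks.} For $0\le j\le m$ put
\[
\eta_j=\frac{\delta}{(m+1)(1+Ca_1)}\exp\Bigl(-C\sum_{k=j+1}^ma_k\Bigr).
\]
Replace the sampling layer by an element of an $\eta_0$-net, and $G_j$ by an element of an $\eta_j$-net. The net elements are $1$-Lipschitz and the original states lie in the ball. Thus $e_0\le\eta_0$ and $e_j\le(1+Ca_j)e_{j-1}+Ca_1\eta_j$, which gives $e_m\le\delta$. The logarithm of the number of choices is
\[
O\Bigl(\sum_{j=0}^m\log\frac1{\eta_j}\Bigr)=O\Bigl(m\log\frac m\eps+mT+\sum_{k=1}^mka_k\Bigr).
\]
This accounts for the first two terms of \eqref{eq:entropy}.

\smallskip
{\it The remaining blocks.} Suppose $m<n$, and put $h=\delta^2/(1+T)$. Let $Z_k$, $m<k\le n$, be independent Poisson variables with means $Ca_k/h$. For $\bfx\in U$ define
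\[
X(\bfx):=\max_{m<j\le n}\Bigl\|\sum_{k=m+1}^j(hZ_k-Ca_k)\,G_k\bigl(\bfx^{(k-1)}(\bfx)\bigr)\Bigr\|.
\]
The original states are not random. So each coordinate of the sum is a martingale in $j$, with variance at most $C^3hT\le C^3\delta^2$. Doob's inequality gives $\mathbb EX(\bfx)=O(\delta)$. By Fubini's theorem and Markov's inequality, there is a realization with
\[
\|X\|_{L^1(U)}=O(\delta),\qquad h\sum_kZ_k\le2CT.
\]
Replace $F_k$ by $hZ_k\widehat G_k$, where $\widehat G_k$ is an element of an $h$-net within $h$ of $G_k$. By Lemma \ref{lem:lindley},
\[
e_k\le\delta+2X+4CTh+2\sum_{i=m+1}^khZ_i\,e_{i-1},\qquad m<k\le n.
\]
The discrete Gronwall inequality yields $e_n\le(\delta+2X+4CTh)e^{4CT}$. Hence $\|e_n\|_{L^1(U)}=O(\eps/C_3)$.

A block with $Z_k=0$ acts as the identity, since the states are nonnegative. The new blocks are therefore described by an ordered list of at most $2CT/h$ pairs $(Z_k,\widehat G_k)$ with $1\le Z_k\le2CT/h$; their positions are irrelevant. The logarithm of the number of such lists is at most the last term of \eqref{eq:entropy}.

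Finally, round the output layer within $\eps/C_3$. For large $C_3$ the new output is within $\eps$ of $f_n$ in $L^1(U)$.
\end{proof}

We arrive at the main theorem of the paper.

\begin{theorem}\label{thm:main}
Let $s>0$, let $(a_k)$ be positive and nonincreasing, and let $\eps_n\in(0,1)$ tend to zero. Assume that $s<d/2$ or that $\liminf_kka_k/\log k>0$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] Every $f\in\cH^s$ has a ResNet expansion with $\rho_k=O(a_k)$ and $\|f-f_n\|_\infty=O(\eps_n)$.
\item[(ii)] The functions that have such an expansion form a non-meagre subset of $\cH^s$.
\item[(iii)] $\displaystyle\liminf_{n\to\infty}\sum_{k=1}^na_k\min\Bigl\{k\eps_n^{d/s},\frac1{\log(1/\eps_n)}\Bigr\}>0$.
\end{enumerate}
In (i) and (ii) the architecture and all constants may depend on $f$. When (iii) holds, the expansions may be taken as in Theorem \ref{thm:suff}.
\end{theorem}
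\begin{proof}
Theorem \ref{thm:suff} shows that (iii) implies (i), and Baire's theorem shows that (i) implies (ii). Suppose that (iii) fails. Then $\Psi^a_n(N_n)\to0$ along a subsequence, to which we restrict $n$ in the next three paragraphs. Write $N=N_n$. Fix $C$ and $U$. We claim that $\cR_n(C,U)$ is covered by $e^{o(N)}$ balls of radius $\eps_n$ in $L^1(U)$.

Fix $0<\theta<1$, and apply Lemma \ref{lem:entropy} with $m=\min\{n,\lceil\theta N/\log N\rceil\}$. For large $n$ we have $m\le N/\log N$, so
\begin{equation}\label{eq:first}
\sum_{k=1}^n\min(k,m)a_k\le N\Psi^a_n(N)=o(N).
\end{equation}
The second term of \eqref{eq:entropy} is $O(\theta N)$, with a constant independent of $\theta$. Every $k$ with $m<k\le n$ satisfies $k/N\ge\theta/\log N$. Hence $T\le\theta^{-1}\Psi^a_n(N)\log N=o(\log N)$.

If $s<d/2$, the last term of \eqref{eq:entropy} is therefore $N^{2s/d+o(1)}=o(N)$. If $\liminf ka_k/\log k>0$, then $m=n$ for all large $n$, and the last term is absent. Indeed, $m<n$ would give $\sum_{k\le m}ka_k\ge cm\log m\ge c'\theta N$ with constants $c,c'>0$, contrary to \eqref{eq:first}. Since $\theta$ is arbitrary, the claim follows.

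Consider the set
\[
\mathcal E(C,U):=\bigl\{f\in\cH^s:\ \dist_{L^1(U)}\bigl(f,\cR_n(C,U)\bigr)\le C\eps_n\text{ for all }n\ge1\bigr\}.
\]
It is closed in $\cH^s$. Along the subsequence it is covered by $e^{o(N_n)}$ balls of radius $(C+2)\eps_n$ in $L^1(U)$. On the other hand, every ball of $\cH^s$ needs at least $e^{cN_n}$ such balls, for some $c>0$. This is the classical packing argument \cite{KT}. Add to the centre of the ball about $h^{-d}$ disjoint smooth bumps in $U$, of width $h$ and height a small multiple of $h^s$, with signs taken from a Gilbert--Varshamov code. This gives $e^{c_1h^{-d}}$ functions in the ball at mutual $L^1(U)$ distance at least $c_2h^s$. Then take $h$ to be a large multiple of $\eps_n^{1/s}$. Consequently $\mathcal E(C,U)$ is nowhere dense.

Now let $f\in\cH^s$ have an expansion as in (i). Its states are continuous and pointwise bounded. By Baire's theorem in $\Omega$, they are uniformly bounded on some cube $U$ with rational vertices. Hence $f\in\mathcal E(C,U)$ for some integer $C$. There are only countably many such sets, so (ii) fails.
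\end{proof}

\section{Examples and Convolutional Residual Networks}\label{sec:ex}

Call a rate $(\eps_n)$ attainable for $(a_k)$ if statement (i) of Theorem \ref{thm:main} holds.

\begin{corollary}\label{cor:rates}
Let $(a_k)$ be positive and nonincreasing, and let $\eps_n\in(0,1)$ tend to zero.
\begin{enumerate}
\item[(a)] Let $s>0$ and $\liminf ka_k/\log k>0$. Then $(\eps_n)$ is attainable if and only if
\[
\Bigl(\sum_{k=1}^nka_k\Bigr)^{-s/d}=O(\eps_n).
\]
For $a_k=k^{-\beta}$ with $0\le\beta<1$, the best rate is $n^{-(2-\beta)s/d}$.
\item[(b)] If $s>0$ and $a_k\to0$, then $n^{-2s/d}$ is not attainable.
\item[(c)] Let $s<d/2$ and $a_k=1/k$. Then $(\eps_n)$ is attainable if and only if $n^{-t}=O(\eps_n)$ for some $t<s/d$.
\item[(d)] Let $s<d/2$ and $a_k=1/(k\log(k+1))$. Then $(\eps_n)$ is attainable if and only if $(\log n)^{-t}=O(\eps_n)$ for some $t>0$.
\end{enumerate}
\end{corollary}
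\begin{proof}
(a) Put $A_n=\sum_{k\le n}ka_k$. We always have $\Psi^a_n(N)\le A_n/N$, which gives necessity. Since $cn\log n\le A_n\le a_1n^2$, we have $n/A_n=O(1/\log A_n)$. Hence $\Psi^a_n(A_n)$ is bounded below, which gives sufficiency.

(b) Apply (a) to the larger sequence $\max(a_k,k^{-1/2})$, for which $A_n=o(n^2)$.

(c) Here $\Psi^a_n(N)=\bigl(\max\{0,\log(n/N)\}+O(\log\log N)\bigr)/\log N$ as $N\to\infty$.

(d) Here $\Psi^a_n(N)=O(\log\log n/\log N)$, and this bound is of the right order when $N$ is a power of $\log n$.
\end{proof}

Next we show that Theorem \ref{thm:speed} is sharp. When $\rho_k=O(k^{-\beta})$ with $0<\beta<1$, it gives the lower bound $n^{-Cn^{1-\beta}}$.

\begin{proposition}
Let $0<\beta<1$. The function $f(\bfx)=x_1(1-x_1)$ has an expansion of type I with $\rho_k\le k^{-\beta}$ and $\|f-f_n\|_\infty=O(n^{-cn^{1-\beta}})$ for some $c>0$.
\end{proposition}
\begin{proof}
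We use four nonnegative coordinates $z,g,u,v$. A step $z_i\leftarrow\sigma(z_i+\ell)$, with $\ell$ not involving $z_i$, can be divided among blocks of type I of total size $|\ell|$. Between rounds we maintain
\[
z=\lambda t,\qquad u=v=0,\qquad f=g+\lambda\phi(t),
\]
where $\lambda\in(0,1]$ is a constant and $t=t(\bfx)\in[0,1]$. Initially $\lambda=1$, $t=x_1$ and $g=0$. On $[0,1]$ we have
\[
\phi_m(t)=\Bigl(1-\frac1m\Bigr)t-\frac2m\sum_{j=1}^{m-1}\sigma\Bigl(t-\frac jm\Bigr),\qquad
\frac{\tau(mt)}{m^2}=\frac tm+\frac2m\sum_{j=1}^{m-1}(-1)^j\sigma\Bigl(t-\frac jm\Bigr).
\]

In one round, apply $z\leftarrow\sigma(z-\lambda/m)$ a total of $m$ times. Then $z$ runs through the values $\lambda\sigma(t-j/m)$ and ends at $0$. Between these steps, add $\lambda$ times the terms of the first formula to $g$; their partial sums are nonnegative. Likewise, collect $\lambda$ times the positive terms of the second formula in $u$, and $\lambda$ times the moduli of its negative terms in $v$. End the round with
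\[
z\leftarrow\sigma(z+u-v),\qquad u\leftarrow\sigma(u-2),\qquad v\leftarrow\sigma(v-2).
\]
By \eqref{eq:square}, the relations are restored with $\lambda/m^2$ and $\tau(mt)$ in place of $\lambda$ and $t$. The round has $O(m)$ steps of total size $O(1)$. During it, $z$, $u$, $v$ and $f-g$ are $O(\lambda)$.

In the blocks $N<k\le2N$, where $N$ is a power of $2$, take $m=\lceil N^\beta\rceil$. A round then occupies $O(N^\beta)$ blocks. So for large $N$ at least $c'N^{1-\beta}$ rounds fit, and each divides $\lambda$ by at least $N^{2\beta}$. The estimate follows.
\end{proof}

Finally, consider the convolutional ResNets of \cite{HZ}. They act on images with $p\times p$ pixels and $c_{in}$ channels, so that $d=p^2c_{in}$. They use zero padding, one bias per channel, and global average pooling before the output layer. As shown in \cite{HZ}, they are special cases of \eqref{eq:net}, so all our negative results apply to them. The positive results also carry over.

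\begin{proposition}
Theorems \ref{thm:universal} and \ref{thm:suff} hold for convolutional ResNets with $3\times3$ filters, with the bound on the width replaced by a bound on the number of channels that depends only on $p$, $c_{in}$ and, in the second theorem, $s$. For type II, each block has one hidden channel.
\end{proposition}
\begin{proof}
Filters supported at the centre apply the same fully connected block at every pixel, and the size of the block is unchanged. If the channels that serve as registers are constant across the image, they remain so, and average pooling returns their values. It therefore suffices to produce, with finitely many blocks, $d$ constant channels that hold the $d$ entries of the input.

Let $S$ be the zero-padded shift on $\bR^p$, with $S\bfe_j=\bfe_{j+1}$ and $S\bfe_p=0$. Then
\[
(S^T)^iS^{p-1}(S^T)^j=\bfe_{p-i}\bfe_{1+j}^T,\qquad0\le i,j<p.
\]
Thus a product of horizontal and vertical shifts moves any one pixel to any position and deletes the others. Adding $p^2$ such images gives a constant channel. Each shift is a $3\times3$ convolution. Adding a nonnegative channel, shifted or not, to another channel can be divided among small blocks exactly as a shear can. We use a new channel for each intermediate image, and the sampling layer supplies the constant offsets.

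In Theorem \ref{thm:universal} these finitely many blocks are placed first. In Theorem \ref{thm:suff} they replace finitely many initial stages. This does not affect \eqref{eq:after} for large $i$, whose proof uses the nodes of level $l_i-1$ only.
\end{proof}

\end{document}
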